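\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\RR}{\mathscr{R}}
\newcommand{\MM}{\mathscr{M}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Feedback gain and the accuracy of uniform ensemble reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a family of complex linear systems $(A(\theta),B(\theta))$ of order $n$, with $\theta$ in a compact interval, can be steered to Lipschitz targets by a static feedback $F(\theta)$ together with one common open-loop input. Suppose that the family is smooth and pointwise reachable and that $B$ has constant rank $r$. For large gain $K$, horizon $T\ge1$ and open-loop inputs of $L^1$-norm at most one, the least worst-case error has order $T^{-1}K^{-r/n}$. We also find the sharp dependence on larger input bounds. The Kronecker indices may vary and do not enter the exponent. The feedback attaining the bound is destabilizing. For single-input systems this is unavoidable: the error of a stable closed loop is at least a negative power of the logarithm of gain, horizon and input size.
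\end{abstract}

\section{Introduction}

Ensemble control is concerned with steering a whole family of systems by one input that does not depend on the member of the family. For linear families, conditions under which this can be done approximately have been found by methods of operator theory and complex approximation, cf.~\cite{DS,HS,Li}, and there are strong obstructions if more than one parameter is present, cf.~\cite{Chen}. Feedback for parametrized families is an older subject, in which pole shifting has been the central question, cf.~\cite{HaSo}.

Sch\"onlein \cite{S} brought the two subjects together. He showed that a pointwise reachable pair over a Jordan arc with constant Kronecker indices is feedback equivalent to a uniformly ensemble reachable pair. Sch\"onlein and Wirth \cite{SW} obtained uniform ensemble reachability by state feedback alone for constant Hermite indices and suitable parameter sets. They also proved a parametrized Heymann lemma over intervals and circles with no assumption on the indices. These results are qualitative. Constructions of inputs with error estimates for a given pair can be found in \cite{Spoly}.

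The influence of the gain on the error is raised in \cite[Section~5]{S}. For harmonic oscillators under position feedback, an upper bound for Lipschitz targets is proved there and is read as saying that a larger gain gives a better approximation. This leads to the question of how much accuracy a given gain can provide when the feedback is chosen in the best possible way. We know of no earlier lower bound that holds for all feedbacks of a given gain.

We answer the question up to constant factors for smooth, pointwise reachable pairs over an interval whose input matrix has constant rank $r$. Let the gain be at most $K$, the horizon $T\geq1$, and the $L^1$-norm of the open-loop input at most $E\ge1$. For large $K$, the least worst-case error over Lipschitz targets has order
\begin{equation}\label{eq:law}
 \left(\Lambda+\frac{\log E}{\log\big(2+\Lambda^{-1}\log E\big)}\right)^{-1},
 \qquad \Lambda=T\,K^{r/n}.
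\end{equation}
For each such $K$, one feedback attains this order for all $T$ and $E$. Constant Kronecker indices imply constant rank, so all smooth pairs over an interval that satisfy the hypotheses of \cite{S} are covered. The indices themselves do not appear in \eqref{eq:law}, in contrast to the cost of fast open-loop controls, which is governed by the largest index \cite{Seid}.

Our feedback places every pole in the right half-plane. For single-input Lipschitz pairs we show that a closed loop with spectrum in the closed left half-plane has error at least $c\,(\log 2KTE)^{-6}$. For these pairs, stability and polynomial accuracy therefore exclude each other.

The paper is organized as follows. Section~\ref{sec:problem} defines the worst-case error and collects the tools. Section~\ref{sec:poles} shows that gain of order $\omega^{n/r}$ suffices to place all poles at modulus of order $\omega$, smoothly in the parameter. Section~\ref{sec:main} proves the lower bound, the matching upper bound and the bound for stable closed loops. It also shows by examples that neither the rank assumption nor the single-input assumption can be omitted. In Section~\ref{sec:osc} we return to the oscillators of \cite{S}. There a large position gain leaves an error of at least $c/\log 2E$, whereas a parameter-independent feedback with negative damping attains \eqref{eq:law}.

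\section{Problem statement, notation and known results}\label{sec:problem}

Let $\p=[0,1]$; passing to another compact interval only changes the constants. We write $C_{n,m}(\p)$ for the continuous maps $\p\to\C^{n\times m}$. Vectors carry the Euclidean norm, matrices the operator norm, and $\|\cdot\|_\infty$ is the supremum over $\p$. Smooth means $C^\infty$. A pair $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ is \emph{pointwise reachable} if $(A(\theta),B(\theta))$ is reachable for each $\theta$.

A \emph{feedback} is a map $F\in C_{m,n}(\p)$, and its \emph{gain} is $\|F\|_\infty$. With $A_F:=A+BF$, the closed loop is
\[
 \tfrac{\partial}{\partial t}x(t,\theta)=A_F(\theta)x(t,\theta)+B(\theta)u(t),\qquad x(0,\theta)=0 .
\]
For $u\in L^1([0,T],\C^m)$ we denote the terminal state and the transform of the input by
\[
 \varphi_F(T,u)(\theta)=\int_0^T e^{sA_F(\theta)}B(\theta)u(T-s)\,ds,
 \qquad \hat u(z)=\int_0^T e^{sz}u(T-s)\,ds .
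\]
Let $\Lip_n$ be the set of all $f\colon\p\to\C^n$ with $\|f\|_\infty\le1$ and Lipschitz constant at most $1$. The \emph{worst-case error} of $F$ is
\[
 \err(F;T,E):=\sup_{f\in\Lip_n}\ \inf_{\|u\|_{L^1}\le E}\|\varphi_F(T,u)-f\|_\infty .
\]
Thus the feedback is chosen before the target, and $E$ bounds the open-loop part of the input only. The pair $(A_F,B)$ is \emph{uniformly ensemble reachable} if its terminal states are dense in $C_{n,1}(\p)$. This holds if $\err(F;T,E)\to0$ as $E\to\infty$, because $\Lip_n$ spans a dense subspace.

\medskip
\noindent\emph{Problem statement}: Find the order of magnitude of
\[
 \err^*(K,T,E):=\inf\{\err(F;T,E)\ :\ F\in C_{m,n}(\p),\ \|F\|_\infty\le K\}.
\]

For $\Lambda,E\ge1$ let $N(\Lambda,E)$ be the unique real number $N\ge\Lambda$ with
\[
 (N/\Lambda)^N=E .
\]
Since $x=N/\Lambda$ solves $x\log x=\Lambda^{-1}\log E$, the number $1/N(\Lambda,E)$ agrees with \eqref{eq:law} up to absolute constant factors. The function $N$ increases in both arguments, $N(\Lambda,1)=\Lambda$, and
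\begin{equation}\label{eq:scaleN}
 N(a\Lambda,E)\le aN(\Lambda,E)\qquad\text{for } a\ge1 .
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. They depend on $(A,B)$ and the other fixed data of a statement, but not on $K,T,E$ or the target.

Besides Runge's theorem we use two classical facts, cf.~\cite{Lor}. By \emph{Jackson's theorem}, a $2\pi$-periodic function with Lipschitz constant $1$ is within $C/(d+1)$ of a trigonometric polynomial of degree at most $d$. The same holds for algebraic polynomials on a fixed interval. By \emph{Bernstein's growth inequality}, a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^d$ at $z\in\C$.

All our lower bounds use the following version of the standard duality argument for Kolmogorov widths of Lipschitz classes, cf.~\cite{Lor}.

\begin{lemma}\label{lem:count}
Let $S\subset\C$ and let $V$ be a space of functions on $S$ of dimension at most $d$. Assume that for every $s\in[0,T]$ the function $z\mapsto e^{sz}$ is within $\eta$ of an element of $V$, uniformly on $S$. Let $0<\delta\le 1$. If $A_F$ has an eigenvalue in $S$ at each of $md+1$ parameters that are mutually at least $2\delta$ apart, then
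\[
 \err(F;T,E)\ge\delta-\eta E\|B\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\theta_i$ be these parameters, $z_i\in S$ the eigenvalues, and $w_i$ corresponding left eigenvectors of norm one. The requirement
\[
 \sum_i a_i\,v(z_i)\,w_iB(\theta_i)=0\qquad\text{for all }v\in V
\]
amounts to at most $md$ linear equations in $md+1$ unknowns. It therefore has a solution with $\sum_i|a_i|=1$. For $\|u\|_{L^1}\le E$ we get
\[
 \Big|\sum_i a_iw_i\,\varphi_F(T,u)(\theta_i)\Big|
 =\Big|\int_0^T\sum_i a_ie^{sz_i}w_iB(\theta_i)u(T-s)\,ds\Big|\le\eta E\|B\|_\infty .
\]
Choose vectors $f(\theta_i)$ of norm $\delta$ with $a_iw_if(\theta_i)=\delta|a_i|$. Interpolate linearly between the $\theta_i$ and extend by constants. Then $f\in\Lip_n$ and $\sum_ia_iw_if(\theta_i)=\delta$. Subtracting gives the bound.
\end{proof}

We also need a simple general position statement. It relies on the scalars being complex and the parameter being real.

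\begin{lemma}\label{lem:generic}
Let $H\colon\p\to\C^{k\times d}$ be smooth with $H(\theta)\ne0$ for all $\theta$. Then almost every $v\in\C^d$ satisfies $H(\theta)v\ne0$ for all $\theta\in\p$.
\end{lemma}

\begin{proof}
Cover $\p$ by finitely many intervals $J$, on each of which some entry of $H$ has no zero. Solve the corresponding row of $H(\theta)v=0$ for one coordinate of $v$. This shows that $\bigcup_{\theta\in J}\ker H(\theta)$ lies in the image of a smooth map $J\times\C^{d-1}\to\C^d$, which is a null set.
\end{proof}

\section{Pole placement with small gain for parameter-dependent linear systems}\label{sec:poles}

If the Kronecker indices $\kappa_i$ are constant, one can pass to the Brunovsk\'y form \cite[Theorem~1]{S} and place the poles block by block. Poles of modulus $\omega$ then cost a gain of order $\omega^{\max\kappa_i}$. In this section we lower the exponent to $n/r$, the mean of the nonzero indices, and we allow the indices to vary.

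\begin{proposition}\label{prop:poles}
Let $(A,B)$ be smooth and pointwise reachable with $\rank B(\theta)\ge r\ge1$ on $\p$. Let $\mu_1,\dots,\mu_n\colon\p\to\C\setminus\{0\}$ be smooth. Then there are $t_0>0$ and a smooth map $G\colon\p\times[0,t_0]\to\C^{m\times n}$ such that
\[
 \det\big(zI-A(\theta)-t^{-n}B(\theta)G(\theta,t)\big)=\prod_{l=1}^n\big(z-t^{-r}\mu_l(\theta)\big)
\]
for all $\theta\in\p$ and $0<t\le t_0$.
\end{proposition}

We split off one eigenvalue at a time, as is done in numerical pole assignment, cf.~\cite{MP}; for the norm and conditioning of pole-assigning gains see \cite{MX}. To control the gain, each input direction carries a weight recording how much gain is still available in it. The merging of two weights in Case~2 below is modelled on Horn's construction of matrices with prescribed eigenvalues and singular values \cite{Horn}.

Let $\RR$ be the ring of smooth complex functions on $\p\times[0,t_0]$, where $t_0>0$ is decreased whenever necessary. A matrix over $\RR$ that is invertible on $\p\times\{0\}$ is then invertible over $\RR$.

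\begin{lemma}\label{lem:weights}
Let $r\ge1$ be an integer and let $\mu_1,\dots,\mu_n$ be as above. Suppose that $A\in\RR^{n\times n}$, $b_1,\dots,b_p\in\RR^n$ and integers $k_1,\dots,k_p\ge0$ satisfy:
\begin{enumerate}
\item[(a)] at $t=0$, the pair $(A,(b_1,\dots,b_p))$ is reachable for every $\theta$;
\item[(b)] at $t=0$, the $b_j$ with $k_j>0$ are linearly independent for every $\theta$;
\item[(c)] $k_1+\dots+k_p=rn$.
\end{enumerate}
Then there is a matrix $Z$ with columns in the module $\MM:=\sum_j\RR\,t^{-k_j}b_j$ such that $A+Z$ has characteristic polynomial $\prod_{l=1}^n(z-t^{-r}\mu_l)$ for $t>0$.
\end{lemma}

\begin{proof}
We use induction on $n$, with nothing to prove for $n=0$. Order the weights so that the positive ones are $k_1\ge\dots\ge k_s$. By (b) and (c) we have $1\le s\le n$. Put $\lambda:=t^{-r}\mu_n$.

\step{Step 1: Choice of an input direction $v$.}

\emph{Case 1: $k_s\ge r$.} If $k_s>r$, we first arrange that
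\begin{equation}\label{eq:indep}
 b_1,\dots,b_s,Ab_s\ \text{ are linearly independent at $t=0$ for every $\theta$.}
\end{equation}
In this situation $s<n$ by (c). Let $P^\perp(\theta)$ be the orthogonal projection whose kernel is the span of $b_1,\dots,b_s$ at $(\theta,0)$. At $t=0$ consider the linear map
\[
 (\alpha,\beta)\mapsto P^\perp\Big(A\sum_{j\le s}\alpha_jb_j+\sum_{j\le p}\beta_jb_j\Big).
\]
It is nonzero for every $\theta$. Otherwise $\ker P^\perp$ would be a proper $A$-invariant subspace containing all $b_j$, contrary to (a). Lemma~\ref{lem:generic} and a rescaling give a constant vector $(\alpha,\beta)$ with $\alpha_s=1$ whose image never vanishes. Put $b:=\sum_{j\le s}\alpha_jb_j$. Replace $A$ by $A+\big(\sum_j\beta_jb_j\big)b^*/\|b\|^2$, and then $b_s$ by $b$. The matrix added to $A$ has columns in $\MM$, and $\MM$ is unchanged since $k_j\ge k_s$ for $j\le s$. Conditions (a)--(c) persist, and \eqref{eq:indep} now holds. Whether $k_s=r$ or $k_s>r$, we set $v:=b_s$.

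\emph{Case 2: $k_s<r$.} Then (c) and $s\le n$ force $k_1>r$, so $s\ge2$. We set $v:=b_1+t^{r-k_s}b_s$.

In both cases $\lambda v\in\MM$, and $v$ has no zero at $t=0$.

\step{Step 2: The quotient system.}
Let $x:=(I-\lambda^{-1}A)^{-1}v\in\RR^n$. Then $x=v$ at $t=0$, and
\begin{equation}\label{eq:eigvec}
 Ax+\lambda v=\lambda x .
\end{equation}
Vector bundles over an interval are trivial, so there is a smooth $n\times(n-1)$ matrix $Q(\theta)$ for which $(x,Q)$ is invertible over $\RR$. Let $\Pi$ consist of the last $n-1$ rows of the inverse, so that $\Pi x=0$ and $\Pi Q=I$. Define
\[
 A':=\Pi AQ,\qquad a:=\Pi Ax=-\lambda\,\Pi v .
\]
Both have entries in $\RR$. We put $b_j':=\Pi b_j$ and $k_j':=k_j$, with the following exceptions:
\[
 \begin{array}{lll}
 \text{Case 1:}& b_s':=a,& k_s':=k_s-r;\\[2pt]
 \text{Case 2:}& b_s':=a,& k_s':=0,\\[2pt]
 & b_1':=\Pi b_s+t^{k_s}\mu_n^{-1}a,& k_1':=k_1+k_s-r .
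 \end{array}
\]
Every $t^{-k_j'}b_j'$ lies in $\Pi\MM$. Indeed, in Case~1 we have $t^{-k_s'}a=-\mu_nt^{-k_s}\Pi b_s$. In Case~2 we have $a=-\Pi(\lambda v)$ and $\Pi b_1=-t^{r-k_s}b_1'$, hence $t^{-k_1'}b_1'=-t^{-k_1}\Pi b_1$.

The new weights sum to $r(n-1)$, which is (c). For (a) and (b) let $t=0$. In Case~1, $\ker\Pi$ is spanned by $b_s$. The new vectors of positive weight are $\Pi b_1,\dots,\Pi b_{s-1}$ and, if $k_s>r$, also $\Pi Ab_s$. They are independent by (b) and \eqref{eq:indep}. In Case~2, $\ker\Pi$ is spanned by $b_1$, and the new vectors of positive weight are the independent vectors $\Pi b_2,\dots,\Pi b_s$.

To verify (a), let $W'$ be an $A'$-invariant subspace containing all $b_j'$. Its preimage $W$ under $\Pi$ contains $x$, $Ax$ and all $b_j$. Moreover $W=\C x+QW'$ and $\Pi AQW'\subset W'$, so $W$ is $A$-invariant. Hence $W=\C^n$ and $W'=\C^{n-1}$.

\step{Step 3: Lifting.}
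By induction there is a matrix $Z'$ with columns in $\Pi\MM$ such that $A'+Z'$ has the eigenvalues $t^{-r}\mu_1,\dots,t^{-r}\mu_{n-1}$. Write $Z'=\Pi Z''$, where $Z''$ has columns in $\MM$, and put $Z:=(\lambda v,Z'')(x,Q)^{-1}$. The columns of $Z$ lie in $\MM$. By \eqref{eq:eigvec}, the matrix of $A+Z$ in the basis $(x,Q)$ is block triangular with diagonal blocks $\lambda$ and $A'+Z'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poles}]
There are constant vectors $v_1,\dots,v_r\in\C^m$ such that $Bv_1,\dots,Bv_r$ are independent on all of $\p$. To find $v_{j+1}$ for $j<r$, apply Lemma~\ref{lem:generic} to $B$ followed by the orthogonal projection whose kernel is spanned by $Bv_1,\dots,Bv_j$. Now apply Lemma~\ref{lem:weights} to the vectors $Bv_1,\dots,Bv_r$, each of weight $n$, together with the columns of $B$, each of weight $0$. Since $\MM\subset t^{-n}B\,\RR^m$, we obtain $Z=t^{-n}BG$ with $G\in\RR^{m\times n}$.
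\end{proof}

\section{Main results}\label{sec:main}

We begin with the lower bound, which requires no smoothness. Every closed loop has an eigenvalue of modulus $O(K^{r/n})$. The number of modes of this size that can be set independently is limited by a time--bandwidth count in the spirit of Landau and Pollak \cite{LP}.

\begin{theorem}\label{thm:lower}
Let $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ satisfy $\rank B(\theta)\le r\le n$ on $\p$. Then there is $c>0$ such that
\[
 \err^*(K,T,E)\ge\frac{c}{N(TK^{r/n},E)}\qquad\text{for all }K,T,E\ge1 .
\]
\end{theorem}

\begin{proof}
Let $\|F\|_\infty\le K$, $\Lambda:=TK^{r/n}$ and $N:=N(\Lambda,E)$. The singular values satisfy
\begin{equation}\label{eq:sv}
 \sigma_j(A_F(\theta))\le\|A\|_\infty+K\sigma_j(B(\theta)),\qquad j=1,\dots,n,
\end{equation}
where $\sigma_j(B(\theta))=0$ for $j>r$. Hence $|\det A_F(\theta)|\le C_1^nK^r$ for a constant $C_1\ge1$. Every $A_F(\theta)$ thus has an eigenvalue in the disc $S:=\{|z|\le C_1K^{r/n}\}$.

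Let $d:=\lceil C_2N\rceil$ with $C_2\ge2eC_1$, and let $V$ consist of the polynomials of degree less than $d$. For $z\in S$ and $s\in[0,T]$, the Taylor remainder of $e^{sz}$ is at most
\[
 \sum_{j\ge d}\frac{(C_1\Lambda)^j}{j!}\le\sum_{j\ge d}\Big(\frac{eC_1\Lambda}{d}\Big)^j
 \le2\Big(\frac{\Lambda}{2N}\Big)^d\le\frac{2^{1-d}}{E}.
\]
Lemma~\ref{lem:count} with $md+1$ equidistant parameters gives
\[
 \err(F;T,E)\ge\frac1{2md}-2^{1-d}\|B\|_\infty .
\]
Since $d\ge C_2$, the right side is at least $1/(4md)$ if $C_2$ is large enough.
\end{proof}

\begin{remark}
The proof uses only the closed-loop spectrum and the norm of the input matrix. It therefore also applies to the transformed pairs $(W(A-BU^{-1}F)W^{-1},WBU^{-1})$ of \cite{S}, provided that $\|U^{-1}F\|_\infty\le K$ and $E$ is replaced by $E\max\{1,\|WBU^{-1}\|_\infty\}$ in the bound.
\end{remark}

For the upper bound we first show that well separated positive eigenvalues of size $\omega$ provide the full resolution $N(\omega T,E)$. Separating spectral sets by Runge polynomials and realizing polynomials by piecewise constant inputs are known devices in ensemble control, cf.~\cite{DS,Spoly}. Here we separate the sampled spectrum from the unit disc, which keeps the input small.

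\begin{proposition}\label{prop:steer}
Let $(A,B)$ be smooth and pointwise reachable. For large $\omega$ let $F_\omega$ be a smooth feedback such that $A_{F_\omega}$ has the eigenvalues $\omega\mu_1,\dots,\omega\mu_n$, where the $\mu_l$ are smooth real functions that may depend on $\omega$. Assume that, uniformly in $\omega$,
\begin{enumerate}
\item[(i)] $\omega^{-n}F_\omega$ and the $\mu_l$ are bounded in $C^k$ for every $k$;
\item[(ii)] for some $\gamma>0$ one has $\mu_l\ge\gamma$ and $|\mu_l'|\ge\gamma$, and the intervals $\mu_l(\p)$ are mutually at least $\gamma$ apart.
\end{enumerate}
Then $\err(F_\omega;T,E)\le C/N(\omega T,E)$ for all sufficiently large $\omega$ and all $T,E\ge1$, with $C$ independent of $\omega$.
\end{proposition}

\begin{proof}
Write $F=F_\omega$, $\lambda_l=\omega\mu_l$ and $\Lambda=\omega T$, and fix $f\in\Lip_n$.

\step{Step 1: Reduction to interpolation on the spectrum.}
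The Kalman matrix has a smooth right inverse, so $I=\sum_{j<n}A^jBY_j$ with smooth $Y_j$. Put
\[
 Y(z):=\sum_{j<n}z^jY_j,\qquad X(z):=-\sum_{0\le i<j<n}z^{j-1-i}A^iBY_j .
\]
Then $(zI-A)X(z)+BY(z)=I$, and consequently
\[
 (zI-A_F)X(z)+B\big(Y(z)+FX(z)\big)=I .
\]
Let $G_l:=Y(\lambda_l)+FX(\lambda_l)$, and let $\Pi_l=\prod_{j\ne l}(A_F-\lambda_jI)/(\lambda_l-\lambda_j)$ be the spectral projections of $A_F$. The last identity gives $\Pi_lBG_l=\Pi_l$. Hence, for every input $u$ and every function $\tilde f\colon\p\to\C^n$,
\begin{equation}\label{eq:modal}
 \varphi_F(T,u)-\tilde f=\sum_{l=1}^n\Pi_lB\big(\hat u(\lambda_l)-G_l\tilde f\big).
\end{equation}
By (i) and (ii) we have $\|\Pi_l\|_\infty\le C\omega^{n^2}$ and $\|G_l\|_{C^k}\le C_k\omega^{2n}$. We set $\nu:=n^2+2n$ and from now on fix $k:=\nu+3$.

\step{Step 2: Polynomial approximation.}
For $\tau\in(0,1]$ let $y_l:=(e^{\tau\mu_l}-1)/\tau$. Uniformly in $\tau$ and $\omega$, these functions are bounded in $C^{k+1}$ and satisfy (ii). Their values lie in a fixed interval $J=[y_0-\rho,y_0+\rho]\subset(0,\infty)$. We claim that for every integer $M\ge1$ there are a function $\tilde f$ and a $\C^m$-valued polynomial $p$ of degree less than $M$ with
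\begin{equation}\label{eq:poly}
 \|f-\tilde f\|_\infty\le\frac CM,\qquad \sup_J\|p\|\le C\omega^{2n},\qquad
 \Big\|\frac{y_l}{\mu_l}\,p(y_l)-G_l\tilde f\Big\|_\infty\le\frac{C\omega^{2n}}{M^{\nu+1}}
\end{equation}
for $l=1,\dots,n$.

The intervals $y_l(\p)$ have length at least $\gamma$ and are at least $\gamma$ apart. By a bounded extension operator and a cutoff, we extend the inverse function of $y_l$ to $\Theta_l\colon\R\to\R$ with $\|\Theta_l\|_{C^{k+1}}\le C$. In the same way we find matrix functions $a_l$ on $\R$ with
\[
 a_l\circ y_l=\frac{\mu_l}{y_l}G_l,\qquad a_l\circ y_j=0\ \ (j\ne l),\qquad \|a_l\|_{C^k}\le C\omega^{2n}.
\]
Put $y(s):=y_0+\rho\cos s$, and let $D\ge1$ be a uniform bound for $|(\Theta_l\circ y)'|$. Extend $f$ to a $2\pi$-periodic Lipschitz function. Jackson's theorem gives
\[
 \tilde f(\theta)=\sum_{|j|\le M/(2D)}c_je^{ij\theta}
\]
with $\|f-\tilde f\|\le C/M$ on $\R$. In particular $\tilde f$ and the $c_j$ are bounded by a constant. The function $H:=\sum_la_l\cdot(\tilde f\circ\Theta_l)$ is bounded by $C\omega^{2n}$ and satisfies $(y_l/\mu_l)H(y_l)=G_l\tilde f$.

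The Fourier coefficient of $H\circ y$ of order $\xi\neq0$ is a sum of at most $CM$ terms
\[
 \frac1{2\pi}\int_0^{2\pi}a_l(y(s))\,c_j\,e^{-i\xi\Phi(s)}\,ds,\qquad \Phi(s)=s-\frac j\xi\,\Theta_l(y(s)).
\]
For $|\xi|\ge M$ the derivative $\Phi'$ is periodic, at least $1/2$, and bounded in $C^k$. After $k$ integrations by parts, each term is at most $C\omega^{2n}|\xi|^{-k}$. Discarding the orders $|\xi|\ge M$ therefore changes $H\circ y$ by at most $C\omega^{2n}M^{2-k}=C\omega^{2n}M^{-\nu-1}$. Since $H\circ y$ is even, what remains has the form $p\circ y$ with $\deg p<M$. This proves \eqref{eq:poly}.

By Bernstein's growth inequality there is $C_0\ge1$, depending only on $J$, such that
\begin{equation}\label{eq:growth}
 \big\|p\big((\zeta-1)/\tau\big)\big\|\le C\omega^{2n}(C_0/\tau)^M\qquad\text{for }|\zeta|=1 .
\end{equation}

\step{Step 3: Piecewise constant inputs.}
Let $h:=\tau/\omega$, and let $q(\zeta)=\sum_{j<d}q_j\zeta^j$ be a $\C^m$-valued polynomial with $dh\le T$. Define $u(T-s):=q_j/h$ for $jh\le s<(j+1)h$ and $0\le j<d$, and $u:=0$ elsewhere. Direct integration and Cauchy's estimate give
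\begin{equation}\label{eq:input}
 \hat u(\lambda_l)=\frac{y_l}{\mu_l}\,q(1+\tau y_l),\qquad
 \|u\|_{L^1}=\sum_j\|q_j\|\le d\max_{|\zeta|=1}\|q(\zeta)\| .
\end{equation}

\step{Step 4: Inputs of norm at most one.}
Take $\tau=1$ and $\eta:=1/(12C_0)$. The closed unit disc and the interval $1+J$ are disjoint, and their union has connected complement. By Runge's theorem there is a fixed polynomial $R$ with $|R|\le\eta$ on the disc and $|1-R|\le\eta$ on $1+J$. We sharpen it by the usual binomial sum
\[
 \chi:=\sum_{j=M}^{2M}\binom{2M}{j}R^j(1-R)^{2M-j}.
\]
On the disc $|\chi|\le4^M(3\eta/2)^M=(2C_0)^{-M}$. The same bound holds for $|1-\chi|$ on $1+J$.

Let $D_1:=1+2\deg R$, $M:=\lfloor\Lambda/D_1\rfloor$ and $q(\zeta):=\chi(\zeta)p(\zeta-1)$. Step~3 applies with $d=D_1M$, and $M\ge c\Lambda\ge c\omega$ for large $\omega$. By \eqref{eq:growth} and \eqref{eq:input},
\[
 \|u\|_{L^1}\le CM\omega^{2n}2^{-M}\le1
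\]
for large $\omega$. By \eqref{eq:modal}, \eqref{eq:poly} and \eqref{eq:input},
\[
 \|\varphi_F(T,u)-f\|_\infty\le\frac CM+C\omega^\nu\big(M^{-\nu-1}+2^{-M}\big)\le\frac{C}{\Lambda}.
\]
This proves the proposition whenever $N:=N(\Lambda,E)\le4C_0\Lambda$.

\step{Step 5: Large inputs.}
If $N>4C_0\Lambda$, take $M:=\lfloor N/(2C_0)\rfloor\ge\Lambda$, $\tau:=\Lambda/M$ and $q(\zeta):=p((\zeta-1)/\tau)$. Now $h=T/M$, so Step~3 applies with $d=M$. For large $\omega$,
\[
 \|u\|_{L^1}\le CM\omega^{2n}(C_0M/\Lambda)^M\le(2C_0M/\Lambda)^M\le(N/\Lambda)^N=E .
\]
The error is at most $C/M+C\omega^\nu M^{-\nu-1}\le C/N$.
\end{proof}

Together with Section~\ref{sec:poles}, this gives the upper bound.

\begin{theorem}\label{thm:upper}
Let $(A,B)$ be smooth and pointwise reachable with $\rank B(\theta)\ge r\ge1$ on $\p$. Then there are $K_0,C>0$ such that for every $K\ge K_0$ some smooth feedback $F$ of gain at most $K$ satisfies
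\[
 \err(F;T,E)\le\frac{C}{N(TK^{r/n},E)}\qquad\text{for all }T,E\ge1 .
\]
In particular, if $\rank B(\theta)=r$ on $\p$, then
\[
 \frac{c}{N(TK^{r/n},E)}\le\err^*(K,T,E)\le\frac{C}{N(TK^{r/n},E)}\qquad\text{for all }K\ge K_0,\ T,E\ge1 .
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:poles} with $\mu_l(\theta)=2l+\theta$, and put
\[
 F_\omega(\theta):=\omega^{n/r}G(\theta,\omega^{-1/r}).
\]
These feedbacks satisfy the hypotheses of Proposition~\ref{prop:steer}, and $\|F_\omega\|_\infty\le C_3\omega^{n/r}$ for a constant $C_3\ge1$. The choice $\omega=(K/C_3)^{r/n}$ and \eqref{eq:scaleN} give the first statement. The second follows from the first and Theorem~\ref{thm:lower}.
\end{proof}

For instance, the pair in \cite[Example~1(b)]{S} has $n=4$ and $r=2$, and its Kronecker indices take both values $(2,2)$ and $(3,1)$. For this pair $\err^*(K,T,1)$ has order $1/(T\sqrt K)$. While a jump of the indices is harmless, a drop of the rank at a single parameter can change the exponent.

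\begin{example}
Consider the smooth, pointwise reachable pair
\[
 A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad B(\theta)=\begin{pmatrix}1&0\\0&e^{-1/\theta}\end{pmatrix},
\]
where $e^{-1/0}:=0$. The rank of $B$ is $2$ except at $\theta=0$. On $[0,1/\log K]$, \eqref{eq:sv} gives $|\det A_F|\le4K$ for every feedback of gain at most $K$. The proof of Theorem~\ref{thm:lower} on this interval, with $d=\lceil C_2N(T\sqrt K,E)\rceil\ge\sqrt K$, gives the lower bound $1/(4d\log K)-2^{1-d}$. Using also Theorem~\ref{thm:upper} with $r=1$, we obtain for large $K$
\[
 \frac{c}{N(T\sqrt K,E)\log K}\le\err^*(K,T,E)\le\frac{C}{N(T\sqrt K,E)} .
\]
So the exponent of $K$ is $1/2$, although the generic rank would give $1$.
\end{example}

The closed loops of Theorem~\ref{thm:upper} are unstable. The next result shows that for one input no stable closed loop comes close to them. Counting dimensions does not suffice here, because the imaginary axis has room for polynomially many modes. The additional obstruction is the argument principle. We do not claim that the exponent $6$ is optimal.

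\begin{theorem}\label{thm:stable}
Let $(A,b)$ be a pointwise reachable single-input pair that is Lipschitz continuous in $\theta$. There is $c>0$ with the following property. If $K,T,E\ge1$, and $F$ is a feedback of gain at most $K$ such that all eigenvalues of all $A_F(\theta)$ have real part at most $0$, then
\[
 \err(F;T,E)\ge\frac{c}{(\log 2KTE)^6}.
\]
\end{theorem}

\begin{proof}
Put $L:=L_0+\log(KTE)$ and suppose that $\err(F;T,E)<\varepsilon:=c_*L^{-6}$. We derive a contradiction by choosing first $c_*\in(0,1]$ small and then $L_0\ge1$ large, both depending only on $(A,b)$. The other constants below do not depend on $c_*$ or $L_0$.

Since $\p$ is an interval, the eigenvalues of $A_F$ can be listed as continuous functions $\lambda_1,\dots,\lambda_n$, cf.~\cite[Chapter~II, Theorem~5.2]{Kato}. They lie in the half-disc $\Omega:=\{\re z\le0,\ |z|\le R\}$, where $1\le R\le CK$. We write $\lambda:=\lambda_1$.

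\step{Step 1: Reduction to a scalar problem.}
Let $v(z):=\operatorname{adj}(zI-A)\,b$. This is a polynomial of degree $n-1$ with leading coefficient $b$. Its coefficients are Lipschitz in $\theta$ and, by reachability, form a basis of $\C^n$. Moreover
\[
 (zI-A_F)v(z)=\big(\det(zI-A)-Fv(z)\big)\,b=\det(zI-A_F)\,b .
\]
Define a row vector $w(\theta)$ by $wv(z)=\prod_{j\ge2}(z-\lambda_j)$. Then $wb=1$, and multiplying the last identity by $w$ yields $wA_F=\lambda w$. Thus $w\,\varphi_F(T,u)=\hat u(\lambda)$.

Fix $c_0>0$ such that $c_0\psi\,v(1)\in\Lip_n$ for all $\psi\in\Lip_1$, and put $g:=c_0\prod_{j\ge2}(1-\lambda_j)$. Since $|1-\lambda_j|\ge\max\{1,|\lambda_j|\}$, we have $|g|\ge c_0$ and $\|w\|\le C_4|g|$. Let $\eta:=C_4\varepsilon$. Our assumption implies that for every $\psi\in\Lip_1$ there is $u$ with $\|u\|_{L^1}\le E$ and
\begin{equation}\label{eq:scalar}
 \Big|\frac{\hat u(\lambda(\theta))}{g(\theta)}-\psi(\theta)\Big|\le\eta\qquad\text{for all }\theta\in\p .
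\end{equation}
It follows that
\begin{equation}\label{eq:inj}
 \lambda(\theta)=\lambda(\theta')\quad\Longrightarrow\quad|\theta-\theta'|\le2\eta .
\end{equation}
Indeed, we may assume $|g(\theta)|\ge|g(\theta')|$. Taking $\psi=|\cdot-\,\theta'|$ gives
\[
 (|\theta-\theta'|-\eta)\,|g(\theta)|\le|\hat u(\lambda(\theta))|\le\eta\,|g(\theta')| .
\]

\step{Step 2: Segments are avoided on long parameter intervals.}
For $\re a\le0$ let $\rho(a):=1/T-\re a$. If $|z-a|\le\rho(a)$ and $s\in[0,T]$, then $|e^{sz}|\le e$. Let $d:=\lceil10L\rceil$. On the smaller disc $|z-a|\le\rho(a)/2$, the function $e^{sz}$ is within $2e\,2^{-d}$ of its Taylor polynomial of degree less than $d$. Hence, for $\|u\|_{L^1}\le E$, the function $\hat u$ is within
\[
 \beta:=2e\,2^{-d}E\le6e^{-5L}
\]
of such a polynomial there. Also $|\hat u'|\le2eE/\rho(a)$ on the smaller disc. We call a line segment a \emph{piece} if it lies in one of these smaller discs.

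A segment in $\{\re z\le0,\ |z|\le3R\}$ with a fixed non-vertical direction can be cut into at most $CL$ pieces. To see this, start at its right endpoint and take steps of length $\rho/2$. Each full step multiplies $\rho$ by a fixed factor larger than one, and $1/T\le\rho\le4R$.

Let $S$ be a union of at most $CL$ pieces, and let $J\subset\p$ be a closed interval of length $|J|\ge cL^{-2}$. We claim:
\begin{equation}\label{eq:avoid}
 \begin{gathered}
 \text{$J$ contains a closed interval of length at least $c|J|L^{-2}$}\\
 \text{on which no $\lambda_j$ takes a value in $S$.}
 \end{gathered}
\end{equation}
Partition $S$ into at most $CL$ sets, each contained in a piece. Let $V$ be the space of functions that are polynomials of degree less than $d$ on each of these sets. Its dimension is at most an integer $D\le CL^2$. Divide $J$ into $2D+1$ intervals of equal length $2\delta$. If each of the $D+1$ odd-numbered ones contained a parameter with an eigenvalue in $S$, Lemma~\ref{lem:count} would give
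\[
 \err(F;T,E)\ge\delta-\beta\|b\|_\infty\ge cL^{-4}-Ce^{-5L}>\varepsilon
\]
for large $L_0$. This proves \eqref{eq:avoid}.

\step{Step 3: A Jordan curve.}
Apply \eqref{eq:avoid} with $J=\p$, taking for $S$ the part in $\Omega$ of the finitely many rays $\arg(1-z)=j/n$, where $j$ is an integer with $|j/n|<\pi/2$. We obtain an interval $J_1$ of length at least $cL^{-2}$ on which each $\arg(1-\lambda_l)$ varies by less than $1/n$. So $g$ has a continuous argument on $J_1$ that varies by less than $1$.

For large $L_0$, the values $z_1,z_2$ of $\lambda$ at the endpoints of $J_1$ are distinct by \eqref{eq:inj}. If they have the same imaginary part, let $\ell$ be the segment joining them. Otherwise let $\ell$ run horizontally from $z_1$ to the line $\re z=-2R$, then vertically, and then horizontally to $z_2$. The vertical part is a single piece. In both cases $\ell$ is a simple arc consisting of at most $CL$ pieces.

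Apply \eqref{eq:avoid} again, with $J=J_1$ and $S=\ell$. It shows that $\{\theta\in J_1:\lambda(\theta)\notin\ell\}$ has a component $(\theta_-,\theta_+)$ with
\begin{equation}\label{eq:long}
 \theta_+-\theta_-\ge cL^{-4}.
\end{equation}
The set $\Gamma:=\lambda([\theta_-,\theta_+])$ meets $\ell$ exactly in the points $\lambda(\theta_\pm)$, which are distinct by \eqref{eq:inj}. As the image of a path, $\Gamma$ contains a simple arc $\Gamma_0$ from $\lambda(\theta_-)$ to $\lambda(\theta_+)$. Following $\Gamma_0$ and returning along a subarc $\ell_0$ of $\ell$, we obtain an oriented Jordan curve.

\step{Step 4: Two targets that wind in opposite directions.}
Let $\sigma:=20\eta$, which is at most $1$ for large $L_0$. Let $u_\pm$ satisfy \eqref{eq:scalar} for $\psi_\pm(\theta):=\sigma e^{\pm i\theta/\sigma}\in\Lip_1$. By Step~2, the curves $\hat u_\pm(\ell)$ have length at most $CLE$. Their $3\beta$-neighbourhoods thus have area at most $C(LE\beta+\beta^2)\le CLe^{-4L}$. For large $L_0$ this is less than $\pi(c_0\eta)^2$. Hence there are numbers $a_\pm$ with $|a_\pm|\le c_0\eta$ such that the entire functions $h_\pm:=\hat u_\pm-a_\pm$ satisfy $|h_\pm|\ge3\beta$ on $\ell$.

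On each piece of $\ell_0$, the function $h_\pm$ differs by at most $|h_\pm|/3$ from a polynomial of degree less than $d$. That polynomial has no zero on the piece, and each of its linear factors changes its argument by less than $\pi$ along a segment. So the increment of $\arg h_\pm$ along a piece is at most $\pi d$ in modulus. Along $\ell_0$ it is at most $CL^2$ in modulus.

Next we consider $\Gamma_0$. By \eqref{eq:scalar},
\[
 h_\pm\circ\lambda=g\,\psi_\pm\,(1+\kappa_\pm),\qquad|\kappa_\pm|\le\tfrac1{10}.
\]
Thus $\vartheta_\pm(\theta):=\arg g(\theta)\pm\theta/\sigma+\arg(1+\kappa_\pm(\theta))$, with the principal value in the last term, is a continuous argument of $h_\pm\circ\lambda$ on $[\theta_-,\theta_+]$. If $\lambda(\theta)=\lambda(\theta')$, then $\vartheta_\pm(\theta)-\vartheta_\pm(\theta')$ is a multiple of $2\pi$. By \eqref{eq:inj} and the choice of $J_1$ its modulus is less than $2$, so it vanishes. Since $\lambda\colon[\theta_-,\theta_+]\to\Gamma$ is a quotient map, $\vartheta_\pm$ descends to a continuous argument of $h_\pm$ on $\Gamma$. Its increment along $\Gamma_0$ is $\vartheta_\pm(\theta_+)-\vartheta_\pm(\theta_-)$.

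Let $n_\pm$ be the winding number about $0$ of the image of the Jordan curve under $h_\pm$. We have shown that
\[
 \Big|2\pi n_\pm\mp\frac{\theta_+-\theta_-}{\sigma}\Big|\le CL^2,
 \qquad\text{while \eqref{eq:long} gives}\qquad
 \frac{\theta_+-\theta_-}{\sigma}\ge\frac{c}{c_*}L^2 .
\]
For small $c_*$ this means $n_+>0>n_-$. By the argument principle, however, $n_\pm$ is the number of zeros of $h_\pm$ inside the curve times a sign that depends only on the orientation of the curve. This is a contradiction. Hence $\err(F;T,E)\ge c_*(L_0+\log KTE)^{-6}$, which implies the theorem.
\end{proof}

With two inputs, a stable closed loop can attain the order in Theorem~\ref{thm:lower}.

\begin{example}
Let $n=1$, $A=0$ and $B(\theta)=(1,\theta)$. For $\omega\ge1$ define $\mu=\mu(\theta)$ by $\mu+\frac12\sin\mu=\omega\theta$, and let $F:=(-1+i\mu,\,0)^{\mathsf T}$. The gain is at most $\omega+2$, and $A_F=-1+i\mu$ is stable.

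Any $f\in\Lip_1$ has Lipschitz constant at most $3/2$ as a function of $\mu/\omega$, and this variable lies in $[0,3/2]$. By Jackson's theorem, $f$ is within $C/\omega$ of a sum $p=\sum_{|j|\le\omega}c_je^{ij\mu/\omega}$ with $|c_j|\le C$. Put $h:=e^{i\mu}p$. Since $\sin\mu=2(\omega\theta-\mu)$,
\[
 p=(e^{i\mu}-2i\sin\mu)\,h=(e^{i\mu}+4i\mu)\,h-4i\omega\theta\,h .
\]
Replacing the term $4i\mu$ by $4\omega^3(e^{i\mu/\omega^3}-1)$ causes an error of at most $C/\omega$. So $f$ is within $C/\omega$ of $h_1+\theta h_2$, where $h_1,h_2$ are linear combinations of the functions $e^{is\mu}=e^se^{sA_F}$, $0\le s\le3$, with coefficients of total modulus at most $C\omega^4$. Such a function is a uniform limit of terminal states at $T=3$ produced by short pulses of total $L^1$-norm at most $C\omega^4$. Therefore
\[
 \err(F;3,C\omega^4)\le C/\omega ,
\]
and Theorem~\ref{thm:stable} does not extend to $m=2$.
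\end{example}

\section{Harmonic oscillators with position and velocity feedback}\label{sec:osc}

In this section $\p=[-\theta^*,\theta^*]$, and $g$ is a smooth positive function with $g'>0$ on $\p$. We consider
\[
 \tfrac{\partial^2}{\partial t^2}y+\theta^2y=g(\theta)\big(k_1y+k_2\tfrac{\partial}{\partial t}y+u(t)\big),
\]
which corresponds to
\[
 A(\theta)=\begin{pmatrix}0&1\\-\theta^2&0\end{pmatrix},\qquad
 b(\theta)=\begin{pmatrix}0\\g(\theta)\end{pmatrix},\qquad F=(k_1,k_2)\in\R^{1\times2}.
\]
For $F=(k,0)$ with large $k>0$, this ensemble is uniformly ensemble reachable by \cite[Proposition~1]{S}. In \cite[Proposition~2]{S}, Lipschitz targets are approximated by $p(A_F)b$, $\deg p\le d$, with an error of order $\sqrt{\log d/d}$. The next result gives the exact order of that error and compares position feedback with the optimum.

\begin{proposition}\label{prop:osc}
The following statements hold for all sufficiently large $k>0$ and $\omega>0$, with constants independent of $k$ and $\omega$.
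\begin{enumerate}
\item[(a)] For $F=(k,0)$ and all integers $d\ge1$,
\[
 \frac cd\le\sup_{f\in\Lip_2}\ \inf_{\deg p\le d}\|p(A_F)b-f\|_\infty\le\frac Cd .
\]
\item[(b)] For $F=(k,0)$ and all $T,E\ge1$, one has $\err(F;T,E)\ge c/\log2E$.
\item[(c)] Fix $\alpha>0$ with $\alpha^2\min g>4$. For $F=(-\omega^2,\alpha\omega)$ and all $T,E\ge1$,
\[
 \frac{c}{N(\omega T,E)}\le\err^*(\|F\|,T,E)\le\err(F;T,E)\le\frac{C}{N(\omega T,E)} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For the lower bound, use the proof of Lemma~\ref{lem:count} with $d+2$ equidistant parameters and with $V$ the polynomials of degree at most $d$. The functional constructed there annihilates every $p(A_F)b$ with $p\in V$, and it takes a value of at least $c/d$ on $\Lip_2$.

For the upper bound let $h_k:=kg-\theta^2$, so that $A_F^2=h_kI$. For $p(z)=zp_1(z^2)+p_2(z^2)$ we have
\[
 p(A_F)b=g\cdot\big(p_1(h_k),\,p_2(h_k)\big)^{\mathsf T},
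\]
as in \cite{S}. The maps $h_k/k=g-\theta^2/k$ are bi-Lipschitz, uniformly for large $k$. It remains to apply Jackson's theorem to $f_1/g$ and $f_2/g$ as functions of $h_k/k$.

(b) Let $\rho:=\sqrt{k\max g}$ and $\gamma:=\sqrt{\min g/(2\max g)}$. For large $k$, the eigenvalue $-\sqrt{h_k(\theta)}$ lies in $S:=[-\rho,-\gamma\rho]$ for every $\theta$. On the disc $|z+\rho|\le\rho$ we have $|e^{sz}|\le1$ for all $s\ge0$. So the Taylor polynomial at $-\rho$ of degree less than $d$ approximates $e^{sz}$ on $S$ within $(1-\gamma)^d/\gamma$. Lemma~\ref{lem:count} gives
\[
 \err(F;T,E)\ge\frac cd-CE(1-\gamma)^d .
\]
Take $d=\lceil C_5\log2E\rceil$ with a large constant $C_5$.

(c) The eigenvalues of $A_F$ are $\omega\mu$, where
\[
 \mu^2-\alpha g\mu+g+\theta^2/\omega^2=0 .
\]
First omit the last term. Then there are two distinct positive roots $\mu_1,\mu_2$, smooth in $\theta$, and both satisfy $g=\mu_l^2/(\alpha\mu_l-1)$. Since $g'>0$, this identity shows that $\mu_l'$ has no zero. It also shows that $\mu_1(\theta)=\mu_2(\theta')$ would force $\theta=\theta'$, which is impossible. So the ranges of the two roots are disjoint.

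Simple roots depend smoothly on the coefficients. The hypotheses of Proposition~\ref{prop:steer} therefore hold for the full equation when $\omega$ is large, and the upper bound follows. Since $\|F\|\le C\omega^2$, the lower bound follows from Theorem~\ref{thm:lower} with $n=2$, $r=1$ and from \eqref{eq:scaleN}.
\end{proof}

By (a), the sharp rate in \cite[Proposition~2]{S} is $1/d$ for these input functions $g$, and increasing a large position gain changes the worst-case error by at most a bounded factor. By (b), in continuous time such a feedback needs inputs of size at least $\frac12e^{c/\varepsilon}$ for worst-case accuracy $\varepsilon$, however large the gain and the horizon are. Negative damping changes this. By (c), two constant gains, of orders $\varepsilon^{-2}$ and $\varepsilon^{-1}$, give accuracy $\varepsilon$ in unit time with open-loop inputs of norm at most one. No parameter-dependent feedback of the same gain does better by more than a constant factor.

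\end{document}
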